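# Stochastic learning with binary synapses and a homeostatic margin: an exact criterion from the Gardner entropy

Claude

*Autonomous unpublished manuscript*

In the rule of Senn and Fusi, binary synapses switch with a small probability, and only when the presented pattern has not yet been learned. Their convergence theorem requires a margin proportional to the number $N$ of synapses. We determine what the rule achieves without this assumption, in the version with symmetric ($\pm1$) coding, a polynomially small switching probability, and a homeostatically adjusted learning margin. The patterns may be correlated or nonseparable, and their number may be exponential in a small power of $N$. After a transient, the margin of the binary perceptron lies at the point where the Gardner entropy of Gaussian weights has slope $-1$, up to a vanishing relative error and an additive error $o(\sqrt N)$. When this margin is $O(\sqrt N)$, the responses to most patterns of any sufficiently spread test set follow an explicit Gibbs measure. For random patterns on $d$ inputs with $rd$ binary contacts each, we find the exact load $\alpha_c(r)$ up to which a positive normalized margin is maintained. It grows from $\sqrt{\pi r/2}$ at small $r$ to Cover's value 2.

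## I. INTRODUCTION

A synapse with two states cannot change by a small amount. Learning can be made gradual by switching only a few randomly chosen synapses at a time [2]. Senn and Fusi [1] combined this mechanism with the stopping condition of the perceptron rule in order to learn correlated patterns. Their convergence theorem concerns classes separated by a margin proportional to $N$. As pointed out in [3], this covers only a bounded number of random patterns.

Beyond that regime the noise generated by learning matters. Each correction of one pattern disturbs the others, which then need corrections of their own. For the analog perceptron, the existence of a solution guarantees that the corrections end, and the set of solutions is well understood [4–6]. No comparable criterion has been available for stochastic binary synapses.

We give such a criterion for the symmetric form of the rule, with slow learning and a homeostatic regulation of the kind suggested in Sec. IV A of [1]. Let $S(\delta)$ be the logarithm of the Gaussian volume of the weight vectors with margin $\delta$. For any set of patterns whose size is at most exponential in a small power of $N$, the margin settles, to leading order, at the maximizer of
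$$\delta+S(\delta).$$
The statement is two-sided: after a transient, smaller margins are exceeded and larger ones are not maintained. What decides learnability is therefore the rate at which the volume of solutions shrinks as the margin grows. For random patterns with several contacts per input, this gives an explicit relation between synaptic redundancy and capacity.

The closest general results we know are those of Li *et al.* [7] on stochastic rounding. They bound its accuracy floor for convex losses, and show that its stationary distribution has a nondegenerate limit as the learning rate vanishes. They do not compute the resulting performance in high dimension. Synaptic noise has been interpreted as posterior sampling in [8], where a Langevin equation is built into the rule. The stochastic synapses of [9] are trained through analog parameters, and the algorithms of [3,10] also use more than one bit per synapse while learning. Here a synapse has no hidden state, and the Gibbs measure has to be derived from the switching rule.

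Section II defines the model. Section III states the theorems and outlines the argument, and Sec. IV discusses their scope. Appendices A and B contain the proofs.

## II. MODEL

### A. Neuron and patterns

A neuron has weights $w\in\{-1,1\}^N$. It is to associate $p$ inputs $\xi^\mu\in\{-1,1\}^N$ with outputs $y^\mu=\pm1$. We call $x^\mu=y^\mu\xi^\mu$ a pattern and $h_\mu=x^\mu\cdot w$ its stability. The response is correct when $h_\mu>0$. This is the symmetric coding used in [3], whereas [1] uses activities 0 and 1 with global inhibition.

### B. Stochastic rule with a homeostatic margin

The neuron holds one further number, its learning margin $\theta$. A presentation of pattern $\mu$ is an *update* if $h_\mu\le\theta$. In an update, independently for each synapse,
$$w_i\to x_i^\mu\quad\text{with probability }q. \tag{1}$$
Other presentations leave the synapses unchanged.

Fix an integer $1\le v\le p$. After every presentation,
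$$\theta\to\theta+\frac1p\Big(\frac vp-I\Big), \tag{2}$$
where $I=1$ for an update and $I=0$ otherwise. The margin thus falls after a failure and rises after a success, so that in the long run $v$ out of $p$ presentations are updates.

### C. Training protocol

Training proceeds in cycles that contain each pattern once. The orders within the cycles are arbitrary but fixed in advance. The initial $w$ and the initial $\theta\in[-N,N]$ are also arbitrary.

We measure performance by the mean of the $v$ smallest stabilities,
$$m(z)=\frac1v\min_{|A|=v}\ \sum_{\mu\in A}x^\mu\cdot z,\qquad z\in\mathbb R^N. \tag{3}$$
For $v=1$ this is the usual margin, which the analog MinOver algorithm [11] maximizes at fixed norm. For $v>1$ it is the soft margin of the $\nu$-support vector machine [12].

## III. RESULTS

### A. The margin reached on arbitrary patterns

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Define the Gardner entropy and a Gibbs measure by
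$$S(\delta)=\ln\gamma\{z:m(z)\ge\delta\},\qquad \pi(dz)\propto e^{m(z)}\gamma(dz). \tag{4}$$
The function $S$ is concave by Prékopa's theorem [13]. Let $\delta_*$ be a maximizer of $\delta+S(\delta)$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge C$, $\ln(Np)\le L\le N^c$ and $0<q\le1/(pN^3)$. For any patterns and any $v$, let $w$ be the state of the dynamics (1), (2) after a given number $n\ge CL/q$ of updates.*

*(a) With probability at least $1-e^{-L}$,*
$$|m(w)-\delta_*|\le N^{-1/100}\big(\sqrt N+|\delta_*|\big). \tag{5}$$

*(b) Suppose also that $|\delta_*|\le L\sqrt N$. Let $\tilde x^1,\dots,\tilde x^{p'}\in\{-1,1\}^N$ be test patterns such that $\ln p'\le L$ and the matrix $\frac1{p'}\sum_j\tilde x^j(\tilde x^j)^{T}$ has operator norm at most $L\sqrt N$. If $\varphi$ and its first four derivatives are bounded by 1, then*
$$\frac1{p'}\sum_j\Big|\,\mathbb E\,\varphi\Big(\frac{\tilde x^j\cdot w}{\sqrt N}\Big)-\int\varphi\Big(\frac{\tilde x^j\cdot z}{\sqrt N}\Big)\pi(dz)\Big|\le N^{-1/100}. \tag{6}$$

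For $v=1$, part (a) is a convergence theorem with a converse. Take $q=1/(pN^3)$, and a target margin $\delta$ that differs from $\delta_*$ by more than the error in (5).

- If $\delta<\delta_*$, then with high probability all patterns exceed the target after polynomially many presentations, from any initial state.
- If $\delta>\delta_*$, then with probability at least $1-e^{-L/2}$ the target is never met during any given $e^{L/2}$ updates after the transient.

The criterion has a geometric form. Since the patterns have length $\sqrt N$, the quantity $-\sqrt N\,S'(\delta)$ is the ratio of Gaussian surface area to Gaussian volume of the solution polyhedron. Learning proceeds until this ratio equals $\sqrt N$.

### B. Outline of the proof

#### 1. Homeostasis produces a gradient

Measure time in units of $1/q$ updates. Rule (2) concentrates the updates on the $v$ least stable patterns, whose average is $\nabla m(w)$. The weights therefore drift with velocity $\nabla m(w)-w$, where the second term is synaptic saturation. If the switching noise were Gaussian with variance 2 per unit time, this would be a Langevin equation with equilibrium $\pi$.

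#### 2. Equal noise gives equal margins

Because $m$ is concave, two trajectories approach each other if their noises have nearly the same projections on the patterns. A small Euclidean distance does not by itself control the least stable pattern. A regret inequality, in the manner of online gradient descent [14], shows that either trajectory quickly attains the margin of the other.

#### 3. The noise can be separated from the feedback

The rate at which a synapse flips depends on the patterns selected for updates, and hence on all other synapses. A random time change [15] replaces this noise by independent two-state processes, with a negligible effect on the stabilities.

#### 4. Binary noise acts like Gaussian noise

We exchange the two noises one synapse at a time, following Lindeberg's method [16]. The main difficulty is to bound the response of the whole trajectory to one synapse without any assumption on the patterns. We show that, after smoothing, this response is analytic for complex perturbations of size of order $N^{1/5}$. Each exchange then costs $o(1/N)$.

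### C. Random patterns with redundant contacts

Section III B 6 of [1] mentions the duplication of synapses as a source of redundancy. Suppose that each of $d$ inputs makes $R$ binary contacts, so that $N=Rd$. Each pattern then consists of $R$ copies of a vector in $\{-1,1\}^d$. We draw these vectors uniformly and independently.

Let $\langle\cdot\rangle$ denote the average over a standard normal variable $g$. Put $\bar\Phi(t)=\mathbb P(g>t)$ and $\Lambda=-\bar\Phi'/\bar\Phi$. The equations
$$\alpha_c=\frac{a^2}{\langle\Lambda(ag)^2\rangle},\qquad \sqrt r=\alpha_c\sqrt{1+a^2}\,\langle\Lambda(ag)\rangle,\qquad a>0, \tag{7}$$
define an increasing bijection $r\mapsto\alpha_c(r)$ from $(0,\infty)$ to $(0,2)$.

**Theorem 2.** *Let $v=1$ and $d\to\infty$, with $p/d\to\alpha\in(0,2)$ and $R/d\to r\in(0,\infty)$. Let $q$ and $w$ be as in Theorem 1, with $L=\ln(Np)$.*

*If $\alpha<\alpha_c(r)$, then $\mathbb P\{m(w)>\kappa\sqrt N\}\to1$ for some $\kappa>0$. If $\alpha>\alpha_c(r)$, this probability tends to 0 for every $\kappa>0$. Moreover,*
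$$\alpha_c(r)\sim\sqrt{\pi r/2}\quad(r\to0),\qquad 2-\alpha_c(r)\sim\sqrt{32/(\pi r)}\quad(r\to\infty). \tag{8}$$

For example, $a=1$ gives $\alpha_c\approx0.84$ at $r\approx1.15$.

### D. Several output units

Units trained with independent switching noise, from the same initial condition, are independent copies of $w$. Under the assumptions of part (b), the average of a smooth response over a large population is thus the Gibbs prediction on almost all test patterns.

This limits what a clear vote can express. Let $\bar z$ be the mean of $\pi$ and fix $\kappa>0$. Consider the test patterns for which
$$\mathbb P\{\tilde x\cdot w>\kappa\sqrt N\}\ge1-1/e+\kappa\quad\text{but}\quad\tilde x\cdot\bar z\le0 .$$
They form a vanishing fraction of the test set. Indeed, $\tilde x\cdot\bar z\le0$ implies $\pi\{\tilde x\cdot z>0\}\le1-1/e$, by fact (F3) below. Now apply (6) to a constant multiple of a smooth function between $1_{t>\kappa}$ and $1_{t>0}$. Thus almost all decisions that carry such a majority are also made by the single linear classifier $\bar z$.

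## IV. DISCUSSION

### A. The temperature of slow learning

The learning rate does not appear in (4). Lowering $q$ reduces the drift and the variance of the noise in the same proportion, as observed in [7]. Theorem 1 identifies the temperature that remains: it equals one in units of a single synaptic weight. Further slowing therefore does not improve the margin to leading order, whereas additional contacts raise the capacity according to (7).

### B. Scope of the results

The proof uses both changes made to the model of [1]. Symmetric coding gives all synapses the same saturation rate, and homeostasis fixes the number of patterns that share the updates. We make no claim for 0/1 coding or for a fixed learning margin. In particular, Sec. III D does not describe the character recognition experiment of [1].

The theorems also say nothing about the initial transient, during which a favorable initial state can have a margin above $\delta_*$. The exponents and the bound on $q$ have not been optimized.

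## APPENDIX A: PROOF OF THEOREM 1

### 1. Conventions and standard facts

Write $A\lesssim B$, or $A\le\tilde O(B)$, if $A\le L^{C'}B$ for a constant $C'$. An event is *likely* if its probability is at least $1-e^{-kL}$, where the constant $k$ can be made as large as needed by enlarging the other constants. An intersection of $e^{O(L)}$ likely events is likely. All time intervals below have length $O(L)$. The constant $c$ is chosen last, so that each power of $L$ that occurs is dominated by the small powers of $N$.

Let
$$\mathcal K=\Big\{\sum_\mu c_\mu x^\mu:\ 0\le c_\mu\le\tfrac1v,\ \sum_\mu c_\mu=1\Big\}.$$
The margin has the standard representations (cf. [12])
$$m(z)=\min_{b\in\mathcal K}b\cdot z=\max_\vartheta\Big[\vartheta-\frac1v\sum_\mu(\vartheta-x^\mu\cdot z)_+\Big]. \tag{A1}$$
Let $u_*$ be the point of $\mathcal K$ with the smallest Euclidean norm, so that $m(u_*)=\|u_*\|^2$. Set
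$$D=\sqrt N+\|u_*\|^2,\qquad\epsilon=N^{-1/90},\qquad\tau=\epsilon^2,\qquad\eta=\epsilon^3D .$$

For a vector $z$, let $|z|$ be the maximum of $|x\cdot z|$ over all training and test patterns $x$. Then $|b\cdot z|\le|z|$ for $b\in\mathcal K$, and $m$ is 1-Lipschitz for this seminorm.

We use three known facts.

- **(F1)** A martingale $M$ starting at 0, with jumps at most 2, satisfies $\mathbb P\{\sup|M|\ge a,\ \langle M\rangle\le V\}\le2e^{-a^2/(2V+2a)}$. Here $\langle M\rangle$ is its total predictable variation [17].
- **(F2)** Since $m$ is concave, $\mathrm{Var}_\pi f\le\mathbb E_\pi\|\nabla f\|^2$ [13].
- **(F3)** If a real variable $X$ has a log-concave density with mode $X_0$, then $\mathbb P\{|X-X_0|>C't\,\mathbb E|X-a|\}\le e^{-t}$ for all $t\ge1$ and all $a$. Also $\mathbb P\{X\le\mathbb EX\}\ge1/e$ [18].

Two stationary scalar noises will occur. *Gaussian noise* is the Ornstein–Uhlenbeck process $dY_i=-Y_i\,dt+\sqrt2\,dB_i$. *Telegraph noise* takes the values $\pm1$ and flips at rate $1/2$. Both are symmetric under a change of sign, and both have covariance $e^{-|t-s|}$.

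Call a path $Y$ in $\mathbb R^N$ *regular* if
$$|Y(t)|\lesssim\sqrt N,\qquad|Y(t)-Y(s)|\lesssim\sqrt{N|t-s|}+1 .$$
A process whose coordinates are independent, each being one of the two noises or zero, is likely regular. Indeed, $dY=-Y\,dt+dM$, where $x\cdot M$ has jumps at most 2 and variation rate at most $2N$. It suffices to apply a sub-Gaussian bound to the initial value, then (F1), and a union bound over the patterns and a time grid of mesh $1/N$.

### 2. Approximate solutions approach each other

A path $u$ in $\mathcal K$ is an *$\eta'$-solution for $Y$* if, almost everywhere,
$$\dot u=b-u,\qquad b(t)\in\mathcal K,\qquad b\cdot(Y+u)\le m(Y+u)+\eta'. \tag{A2}$$
Replacing $Y$ by $Y'$ increases $\eta'$ by at most $2\sup|Y-Y'|$.

**Lemma 1.** *Two $\eta'$-solutions for the same $Y$, on an interval starting at $t_0$, satisfy*
$$\|u(t)-\tilde u(t)\|^2\le e^{-2(t-t_0)}\|u(t_0)-\tilde u(t_0)\|^2+2\eta' .$$
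*If $|Y|\lesssim\sqrt N$ and $\eta'\lesssim D$, then $\|u\|^2\lesssim D$ and $m(Y+u)\lesssim D$ for $t\ge t_0+L$. If $u(t_0)=u_*$, these bounds hold from $t_0$ on.*

*Proof.* Put $z=Y+u$ and $\tilde z=Y+\tilde u$. By (A1) and (A2), $(b-\tilde b)\cdot(z-\tilde z)\le2\eta'$. Hence
$$\tfrac{d}{dt}\|u-\tilde u\|^2\le-2\|u-\tilde u\|^2+4\eta',$$
which gives the first claim.

The constant path $u_*$ is a $(2\sup|Y|)$-solution. Compare $u$ with it, using $4Ne^{-2L}\le1$. Finally, $m(Y+u)\le u_*\cdot(Y+u)\le|Y|+\|u_*\|\,\|u\|$. ∎

### 3. Nearby solutions have equal margins

Let $u$ be an $\eta'$-solution and $z=Y+u$. For any $y\in\mathbb R^N$ and $\ell>0$,
$$\frac1\ell\int_s^{s+\ell}m(z(t))\,dt\ \ge\ \beta_\ell\,m(y)-\frac{\|z(s)-y\|^2}{2\ell}-\eta'-\omega, \tag{A3}$$
where $\beta_\ell=(1-e^{-\ell})/\ell$ and $\omega=\sup_{s\le t\le s+\ell}|Y(t)-e^{s-t}Y(s)|$.

To see this, put $\Delta(t)=u(t)-e^{s-t}(y-Y(s))$. Then $\Delta(s)=z(s)-y$ and $\dot\Delta=b-\Delta$, so
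$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le b\cdot z-b\cdot(z-\Delta)\le m(z)+\eta'-e^{s-t}m(y)+\omega .$$
Integration gives (A3). For regular $Y$ and $\ell\le2\tau$, we have $\omega\lesssim\epsilon D$.

**Lemma 2.** *Let $u,\tilde u$ be $\tilde O(\eta)$-solutions for a regular $Y$, on an interval starting at $t_0$. If $s\ge t_0+L$ and $\tau\le t-s\le2\tau$, then*
$$m(z(t))\ge m(\tilde z(s))-\tilde O(\epsilon D).$$

*Proof.* Let $A(\ell)$ be the average of $m(z)$ over $[t-\ell,t]$. Apply (A3) with $y=\tilde z(s)$. Lemma 1 gives $\|z(s)-y\|^2\lesssim\eta$ and $m(y)\lesssim D$. Since $\eta/\tau=\epsilon D$,
$$A(t-s)\ge m(\tilde z(s))-\tilde O(\epsilon D).$$

Next apply (A3) on $[t-\ell,t]$ with $y=z(t-\ell)$. For almost every $\ell\le t-s$ it gives
$$\ell A'(\ell)=m(z(t-\ell))-A(\ell)\lesssim\epsilon D .$$
Integrating from $1/N$ to $t-s$ costs only a logarithm, so $A(t-s)\le A(1/N)+\tilde O(\epsilon D)$. Regularity and $|\dot u|\le2N$ give $|A(1/N)-m(z(t))|\lesssim1$. ∎

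### 4. The margin under the Gibbs measure

Let $Z(t)$, $t\in\mathbb R$, be the stationary Langevin process
$$dZ=(\nabla m(Z)-Z)\,dt+\sqrt2\,dB .$$
Here $\nabla m$ exists almost everywhere and lies in the bounded set $\mathcal K$. The law of $Z(t)$ is $\pi$. We have $Z=Y+u$, where $Y$ is Gaussian noise and $u(t)=\int_{-\infty}^te^{s-t}\nabla m(Z(s))\,ds$ is a 0-solution for $Y$.

**Lemma 3.** *Under $\pi$ it is likely that $|m-\delta_*|\lesssim\epsilon D$. Moreover, $D\lesssim\sqrt N+|\delta_*|$.*

*Proof.* Put $\beta=\beta_\tau$ and define the Moreau envelope
$$\psi(z)=\max_y\Big[\beta m(y)-\frac{\|y-z\|^2}{2\tau}\Big]=\min_{b\in\mathcal K}\Big[\beta\,b\cdot z+\frac{\tau\beta^2}2\|b\|^2\Big].$$
Its gradient is $\beta b$ at the minimizing $b$. Therefore
$$\psi-\beta m\ge\tfrac\tau2\|\nabla\psi\|^2. \tag{A4}$$

Apply (A3) to $Z$ with $\ell=\tau$ and the maximizing $y$, and take expectations. Stationarity gives $\mathbb E_\pi\psi\le\mathbb E_\pi m+\mathbb E\omega$. Gaussian maximal bounds give $\mathbb E\omega\lesssim\epsilon D$ and $\mathbb E\sup|Y|\lesssim\sqrt N$. By the proof of Lemma 1, the latter implies $\mathbb E_\pi m\lesssim D$. Hence $\mathbb E_\pi(\psi-\beta m)\lesssim\epsilon D$.

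By (F2) and (A4), $\mathrm{Var}_\pi\psi\lesssim D/\epsilon\le(\epsilon D)^2$. Together these bounds show that
$$\mathbb E_\pi\big|\beta m-\mathbb E_\pi\psi\big|\lesssim\epsilon D .$$

Subtract from $m(Z(0))$ an independent exponential variable of mean 1. The density of the difference at $\delta$ is
$$\mathbb E_\pi\big[e^{\delta-m}1_{m\ge\delta}\big]\propto e^{\delta+S(\delta)} .$$
This density is log-concave with mode $\delta_*$. The first claim follows from (F3).

For the second claim, choose $a\lesssim\sqrt N$ with $\gamma\{|z|\le a\}\ge1/2$. This set is symmetric, so its translate by $u_*$ has measure at least $\frac12e^{-\|u_*\|^2/2}$. On the translate, $m\ge\|u_*\|^2-a$. Thus
$$\delta_*\ge\delta_*+S(\delta_*)\ge\|u_*\|^2/2-a-\ln2 .\qquad∎$$

### 5. Homeostasis selects the least stable patterns

Let each update last a time $-\ln(1-q)$, and let the other presentations take no time. Let $x(t)$ be the pattern being updated. Rule (1) is reproduced exactly if synapse $i$ flips at rate $1\{w_i\ne x_i(t)\}$. Then
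$$dw=(x-w)\,dt+dM. \tag{A5}$$
The projection of the martingale $M$ on any pattern has jumps at most 2 and variation rate at most $4N$. Update number $n$ ends at a deterministic time $t\ge nq$.

**Lemma 4.** *There is a path $b(t)\in\mathcal K$ with the following properties, where $\dot u=b-u$ and $u(0)=u_*$.*

*(i) Each coordinate of $\int_{t_0}^t(x-b)\,ds$ and of $\int_{t_0}^te^{s-t}(x-b)\,ds$ is $\tilde O(1/N)$ in absolute value.*

*(ii) On any given interval in $[2L,\infty)$, it is likely that $b\cdot w\le m(w)+\tilde O(1)$ and $\|u\|^2\lesssim D$.*

*Proof.* The margin cannot increase when $\theta>N$ and cannot decrease when $\theta<-N$. Hence $|\theta|\le N+1$.

Group the cycles into blocks of $Q=\lceil pN^2/v\rceil$, and let $n_\mu\le Q$ count the updates of pattern $\mu$ in a block. Summing (2) gives
$$\Big|\sum_\mu n_\mu-vQ\Big|\le2(N+1)p\le4vQ/N .$$
A block therefore lasts a time $O(1/N)$. The weights $n_\mu/(vQ)$ are within $\ell^1$ distance $4/N$ of weights $c_\mu$ allowed in the definition of $\mathcal K$. Set $b=\sum c_\mu x^\mu$ on the block. Each coordinate of $b$ is within $O(1/N)$ of the block average of $x$, which proves (i). The path $b$ is not adapted, but it is used only in pathwise estimates.

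For (ii), index the presentations in a block by $j$. Let $h^{(j)}$ and $\theta_j$ be the stability and the margin at presentation $j$. Then
$$I_jh^{(j)}=\Big[\frac vp\theta_j-(\theta_j-h^{(j)})_+\Big]+\theta_j\Big(I_j-\frac vp\Big). \tag{A6}$$
By (2), the last term equals $\frac p2(\theta_j^2-\theta_{j+1}^2)+\frac1{2p}(I_j-v/p)^2$. Its sum over the block is at most $p(N+1)^2/2+Q/2=O(vQ)$.

The total flip rate is at most $N$. It is therefore likely that every block in the interval contains $\tilde O(1)$ flips, so that $h^{(j)}$ can be evaluated at any $w(t)$ of the block with error $\tilde O(1)$. Also, $\theta$ varies by at most 1 during a cycle. In the positive parts of (A6), replace $\theta_j$ by its minimum over the cycle, lowered further by the error in $h^{(j)}$. By (A1), the brackets of one cycle then sum to at most $v[m(w(t))+\tilde O(1)]$. Sum over the block and divide by $vQ$ to obtain $b\cdot w\le m(w)+\tilde O(1)$.

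Thus $u$ is an $\tilde O(1)$-solution for the path $w-u$. By (A5), (i) and (F1), it is likely that $|w-u|\lesssim\sqrt N$ on any given interval in $[L,\infty)$. Lemma 1 now bounds $\|u\|^2$. ∎

### 6. Separating the noise from the feedback

**Lemma 5.** *On any given interval starting after a sufficiently large multiple of $L$, the dynamics can be coupled to $N$ independent telegraph noises $Y$ so that, likely, $|w-u-Y|\lesssim\eta$. On this event, together with that of Lemma 4, $u$ is an $\tilde O(\eta)$-solution for $Y$.*

*Proof.* Move the origin of time to a point that lies after $2L$ and precedes the interval by a large multiple of $L$. Take independent unit Poisson processes $P_i$ and set
$$W_i(a)=w_i(0)(-1)^{P_i(a)},\qquad K_i(a)=W_i(a)-W_i(0)+2\int_0^aW_i .$$
Each $K_i$ is a martingale with jumps $\pm2$ and variation $4a$. The random time change representation [15] reads
$$w_i(t)=W_i(A_i(t)),\qquad M_i(t)-M_i(0)=K_i(A_i(t)),$$
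where
$$A_i(t)=\int_0^t1\{w_i\neq x_i\}\,ds=\frac t2-\frac12\int_0^tx_iw_i\,ds .$$
Put $Y_i(t)=W_i(t/2)$, so that $dY=-Y\,dt+dK(t/2)$.

We first show that most clocks $A_i(t)$ are close to $t/2$. Let $G(t)=\int_0^tx\,ds$. Since $\int_0^tb=u(t)-u(0)+\int_0^tu$, Lemma 4 gives $\|G\|^2\lesssim D$. Each $G_i$ is 1-Lipschitz and starts at zero, so $\sup|G_i|^3\le3\int G_i^2$. It is likely that each synapse flips $\tilde O(1)$ times. Integrating $x_iw_i$ between flips and using Hölder's inequality, we get
$$\sum_i|A_i(t)-t/2|\lesssim\sum_i\sup|G_i|\lesssim N^{2/3}D^{1/3}. \tag{A7}$$

Fix $t$ and a pattern $\hat x$. The sum $\sum_i\hat x_i[K_i(A_i(t))-K_i(t/2)]$ is the final value of a martingale built in two stages.

1. Run the dynamics up to $t$, and collect $\hat x_i\,dM_i$ whenever $A_i>t/2$.
2. Run each clock with $A_i(t)<t/2$ on to $t/2$, and collect $-\hat x_i\,dK_i$. Given the first stage, the unused parts of the $P_i$ are independent Poisson processes.

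The total variation of this martingale is $4\sum_i|A_i(t)-t/2|$. By (F1) and (A7), its final value is likely bounded in absolute value by
$$\tilde O(N^{1/3}D^{1/6})\le\tilde O(N^{-1/12}D)\lesssim\eta .$$
The bound extends to all patterns and times by a grid of mesh $1/N$.

Subtract the equations for $u$ and $Y$ from (A5), integrate by parts, and use Lemma 4(i). This gives $|w-u-Y|\lesssim\eta$ for $t\ge L$.

Finally, flipping at rate $1/2$ is the same as resampling at rate 1. It is likely that every coordinate of $Y$ has been resampled before the given interval begins. From then on, $Y$ agrees with a stationary process with independent coordinates. ∎

### 7. The influence of one synapse

Put $\lambda=1/(\epsilon^3\sqrt N)=N^{-7/15}$ and $\sigma(t)=1/(1+e^{-t})$. If $v=p$, the function $m$ is linear and we set $m_\lambda=m$. Otherwise set
$$m_\lambda(z)=\min_{(c_\mu)}\Big[\sum_\mu c_\mu\,x^\mu\cdot z-\frac1{\lambda v}\sum_\mu\mathcal H(vc_\mu)\Big],$$
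where $\mathcal H$ is the binary entropy and the weights range over those that define $\mathcal K$. The entropy sum is at most $v\ln(ep)$. Hence
$$\nabla m_\lambda\in\mathcal K,\qquad|m_\lambda-m|\lesssim\eta,\qquad z\cdot\nabla m_\lambda(z)\le m(z)+\tilde O(\eta).$$

The minimizing weights are $c_\mu=\sigma(r_\mu)/v$, where $r_\mu=\lambda(\vartheta-x^\mu\cdot z)$ and $\vartheta$ is fixed by $\sum c_\mu=1$. With $s_\mu=\sigma'(r_\mu)$, differentiation gives
$$H_z:=-\nabla^2m_\lambda(z)=\sum_{\mu,\nu}a_{\mu\nu}(z)\,(x^\mu-x^\nu)(x^\mu-x^\nu)^T,\qquad a_{\mu\nu}=\frac{\lambda s_\mu s_\nu}{2v\sum_{\mu'} s_{\mu'}}. \tag{A8}$$
Since $\sum s_\mu\le v$, the diagonal entries of $H_z$ are at most $\lambda$. For $v=p$ we have $H_z=0$.

There is an absolute $c_0>0$ such that, for real $z$, the function $m_\lambda$ extends analytically to all $z+y$ with $y\in\mathbb C^N$ and $\lambda|y|<c_0$. On this domain,
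$$|a_{\mu\nu}(z+y)/a_{\mu\nu}(z)-1|\le1/2. \tag{A9}$$
Indeed, $\sigma'(r+\chi)=\sigma'(r)(1+O(|\chi|))$ uniformly for real $r$ and complex $|\chi|\le1$. For $|\chi|\le2c_0$, the equation for the shift $\chi$ of $\lambda\vartheta$ thus has the form
$$\sum_\mu s_\mu\,[\chi-\lambda x^\mu\cdot y+O(c_0^2)]=0 .$$
By Rouché's theorem it has exactly one root in $|\chi|<2c_0$, and this root is analytic in $y$. Each $s_\mu$ changes by a factor $1+O(c_0)$, which proves (A9).

Given a path $Y$ on an interval starting at $t_0$, let $\bar Y$ hold its values constant on a grid of mesh $\epsilon^6$. Define the *smooth trajectory* $\hat z=\bar Y+\hat u$ by
$$\frac{d\hat u}{dt}=\nabla m_\lambda(\hat z)-\hat u,\qquad\hat u(t_0)=u_* .$$
For regular $Y$, the path $\hat u$ is an $\tilde O(\eta)$-solution for $Y$. For a window $I$ of length $\tau$, let $F_I$ be the average of $m_\lambda(\hat z)$ over $I$.

**Lemma 6.** *Fix all coordinates of $\bar Y$ except the $i$th. Set that coordinate equal to $\zeta f(t)$, where $f$ is real and $|f|\le1$. Then the smooth trajectory is analytic in $\zeta$ for $|\zeta|\le\rho:=c_0N^{1/5}/4$, and*
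$$\|\hat u_\zeta(t)-\hat u_0(t)\|\le2\sqrt\lambda\,|\zeta|. \tag{A10}$$
*If the noise at $\zeta=0$ is regular, then also*
$$|F_I(\zeta)-F_I(0)|\le N^{-5/12}\,\epsilon D\,|\zeta|. \tag{A11}$$

*Proof.* Put $\Delta=\hat u_\zeta-\hat u_0$ and $y=\Delta+\zeta fe_i$. While $\lambda|y|<c_0$,
$$\dot\Delta=-\Delta-\Big(\int_0^1H_{\hat z_0+ry}\,dr\Big)y .$$
Let $\mathcal E=\Delta^*H_{\hat z_0}\Delta\ge0$. By (A8), (A9) and the Cauchy–Schwarz inequality,
$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-\|\Delta\|^2-\tfrac12\mathcal E+\tfrac32|\zeta|\sqrt{\lambda\mathcal E}\le-\|\Delta\|^2-\tfrac14\mathcal E+\tfrac94\lambda|\zeta|^2 .$$
This gives (A10), and also $\int\mathcal E\,dt\lesssim\lambda|\zeta|^2$. Consequently
$$\lambda|y|\le3\lambda^{3/2}\sqrt N\,|\zeta|\le3c_0/4 .$$
The solution therefore never leaves the domain of analyticity, and it depends analytically on $\zeta$.

For (A11) we need a bound on $b_0=\nabla m_\lambda(\hat z_0)$. Consider the quantity $m_\lambda(\hat z_0)-\|\hat u_0\|^2/2$. Between grid points it increases at rate $\|d\hat u_0/dt\|^2$. At each of the $\tilde O(\epsilon^{-6})$ grid points it jumps by at most $\tilde O(\sqrt N)$. It starts above $\|u_*\|^2/2-\tilde O(\sqrt N)$ and stays below $\|u_*\|^2/2+\tilde O(\sqrt N)$. Together with Lemma 1, this yields $\int\|b_0\|^2dt\lesssim\epsilon^{-6}D$. The average of $\|b_0\|$ over $I$ is thus $\tilde O(\epsilon^{-4}\sqrt D)$.

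Taylor's formula and (A9) give
$$|m_\lambda(\hat z_0+y)-m_\lambda(\hat z_0)|\le|\zeta|+\|b_0\|\,\|\Delta\|+2\mathcal E+2\lambda|\zeta|^2 .$$
Averaging over $I$, we find $|F_I(\zeta)-F_I(0)|\lesssim\epsilon^{-4}\sqrt{\lambda D}\,|\zeta|$. Since $D\ge\sqrt N$, this is at most $\tilde O(N^{-77/180})\,\epsilon D|\zeta|$. Finally, $77/180>5/12$. ∎

### 8. Exchanging Gaussian and binary noise

We now prove part (a). Let $t$ be the time at which update $n$ ends, and work on the interval $[t-2L,t+1]$. Consider the windows $I_-=[t-2\tau,t-\tau]$ and $I_+=[t+\tau,t+2\tau]$. Write either of them as $I=[s,s+\tau]$.

First let $Y$ be Gaussian noise. Apply Lemma 2, in both directions, to the smooth trajectory and the Langevin process. It is likely that
$$m(Z(s-\tau))-\tilde O(\epsilon D)\le F_I\le m(Z(s+2\tau))+\tilde O(\epsilon D).$$
By Lemma 3 it is then likely that
$$|F_I-\delta_*|\lesssim\epsilon D. \tag{A12}$$

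We transfer (A12) to telegraph noise. For either sign, set
$$\Gamma=\sigma\Big(\pm\frac{F_I-\delta_*}{\epsilon D}-L'\Big),$$
where $L'\lesssim1$ is large enough that $\mathbb E\Gamma\le2e^{-kL}$ for Gaussian noise. Let $\Gamma_i$ be this variable when the first $i$ coordinates are telegraph noises and the others are Gaussian.

Condition on all coordinates except the $i$th. It is likely that they form a regular path when the $i$th is set to zero, and we work on this event. Regard $\Gamma$ as a function of the vector $\mathbf y$ of grid values of $Y_i$.

By (A11), on each disc $\mathbf y=\zeta f$, $|\zeta|\le\rho$, we have $\Gamma=\Gamma(0)[1+O(N^{-5/12}\rho)]$. For $\|\mathbf y\|_\infty\le\rho/2$, Cauchy's estimate bounds the difference between $\Gamma(\mathbf y)$ and its cubic Taylor polynomial at 0 by
$$O(N^{-5/12}\rho^{-3})\,\Gamma(0)\,\|\mathbf y\|_\infty^4=O(N^{-61/60})\,\Gamma(0)\,\|\mathbf y\|_\infty^4 .$$
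For larger $\mathbf y$ the difference is $O(\|\mathbf y\|_\infty^3)$. Such values contribute $e^{-\Omega(N^{2/5})}$ in expectation.

The polynomial has the same expectation for both noises, because their moments agree up to order three. Both noises satisfy $\mathbb E\|\mathbf y\|_\infty^4\lesssim1$. On the regular event, $\Gamma(0)$ is at most twice the conditional expectation of $\Gamma$. Therefore
$$\mathbb E\Gamma_i\le(1+1/N)\,\mathbb E\Gamma_{i-1}+2e^{-kL}.$$
It follows that $\mathbb E\Gamma_N=O(Ne^{-kL})$. Markov's inequality, applied to the event $\Gamma_N\ge1/2$, shows that (A12) is likely for telegraph noise too.

Now use the coupling of Lemma 5. Lemma 2, applied to the learning dynamics and the smooth trajectory, gives
$$F_{I_-}-\tilde O(\epsilon D)\le m(w(t))\le F_{I_+}+\tilde O(\epsilon D).$$
By (A12) and Lemma 3 it is thus likely that
$$|m(w(t))-\delta_*|\lesssim N^{-1/90}(\sqrt N+|\delta_*|).$$
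For sufficiently small $c$ this implies (5).

### 9. Responses to test patterns

Under the assumptions of part (b), $D\lesssim\sqrt N$. For arbitrary signs $\varsigma_j$, put
$$T(z)=\frac1{p'}\sum_j\varsigma_j\,\varphi(\tilde x^j\cdot z/\sqrt N).$$
It suffices to bound $\mathbb ET(w(t))-\mathbb ET(Z(t))$ uniformly in the signs.

Compare each of $w(t)$ and $Z(t)$ with the smooth trajectory driven by its own noise. By Lemmas 1 and 5, the difference is likely a sum $y_1+y_2$ with $|y_1|\lesssim\eta$ and $\|y_2\|^2\lesssim\eta$. By the assumption on the test set, the resulting change in $T$ is
$$\tilde O\big(\eta/\sqrt N+\sqrt\eta\,N^{-1/4}\big)=\tilde O(N^{-1/60}).$$

It remains to exchange the noises in $T(\hat z(t))$. In the setting of Lemma 6, let $l_j(\zeta)=\tilde x^j\cdot\hat z_\zeta(t)/\sqrt N$. For $|\zeta|\le\rho/2$ and $1\le k\le4$, Cauchy's estimate and (A10) give
$$\max_j|l_j^{(k)}|\lesssim\sqrt\lambda\,\rho^{1-k}\le\rho^{-k},\qquad\frac1{p'}\sum_j|l_j^{(k)}|\lesssim N^{-1/4}\sqrt\lambda\,\rho^{1-k}.$$
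In each term of the chain rule, use the second bound for one factor and the first bound for the others. For real $\zeta$ this gives
$$|\partial_\zeta^4T|\lesssim N^{-1/4}\sqrt\lambda\,\rho^{-3}\lesssim N^{-13/12}.$$
Moment matching, as in the previous step, bounds the total cost of the $N$ exchanges by $\tilde O(N^{-1/12})$. This proves (6). ∎

## APPENDIX B: PROOF OF THEOREM 2

### 1. The slope of the spherical entropy

Let $\chi^\mu\in\{-1,1\}^d$ be the random vectors. Let $\Theta_d(\kappa)$ be the fraction of the sphere of radius $\sqrt d$ on which $\chi^\mu\cdot z\ge\kappa\sqrt d$ for all $\mu$.

Shcherbina and Tirozzi [6, Theorem 3] proved Gardner's formula: if $\kappa\ge0$ and $\alpha\langle(g+\kappa)_+^2\rangle<1$, then $d^{-1}\ln\Theta_d(\kappa)$ converges in probability to
$$\mathcal F(\kappa)=\min_{a\ge0}\Big[\alpha\big\langle\ln\bar\Phi\big(ag+\kappa\sqrt{1+a^2}\big)\big\rangle+\frac{a^2}2-\frac12\ln(1+a^2)\Big]. \tag{B1}$$
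Their overlap parameter is $a^2/(1+a^2)$. Since $\alpha<2$, the formula holds for all small $\kappa\ge0$.

Use $\Lambda'(t)=\Lambda(t)^2-t\Lambda(t)$ and Gaussian integration by parts. At $\kappa=0$, the derivative of the bracket in $a$ is
$$\frac a{1+a^2}\big[a^2-\alpha\langle\Lambda(ag)^2\rangle\big].$$
The inverse Mills ratio $\Lambda$ is increasing and convex, and $\Lambda(t)/t$ decreases to 1 on $t>0$. Thus $\Lambda(ag)/a$ decreases in $a$ to $g_+$, and $a^2/\langle\Lambda(ag)^2\rangle$ increases strictly from 0 to 2. At $\kappa=0$, the minimizer in (B1) is therefore unique and satisfies $\alpha=a^2/\langle\Lambda(ag)^2\rangle$.

The bracket tends to infinity with $a$, uniformly for small $\kappa$. We may thus differentiate at the minimizer to obtain
$$P(\alpha):=-\mathcal F'(0+)=\alpha\sqrt{1+a^2}\,\langle\Lambda(ag)\rangle .$$
By convexity of $\Lambda$, this increases strictly from 0 to $\infty$. Equation (7) says that $P(\alpha_c)=\sqrt r$.

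### 2. From the sphere to Gaussian weights

The sum of the $R$ Gaussian weights of one input has variance $R$. Hence
$$f_d(\kappa):=d^{-1}S(\kappa\sqrt N)=d^{-1}\ln\mathbb E_\varrho\,\Theta_d(\kappa/\varrho),$$
where $\varrho\sqrt d$ is the length of a standard Gaussian vector in $\mathbb R^d$. The number $\delta_*/\sqrt N$ maximizes the concave function
$$\kappa\mapsto\kappa\sqrt{R/d}+f_d(\kappa). \tag{B2}$$

We have $\mathbb P\{\varrho\ge1\}\to1/2$ and $\mathbb P\{\varrho>1+\kappa^{1/3}\}\le e^{-\kappa^{2/3}d/2}$. For $\kappa\ge0$ and large $d$, monotonicity of $\Theta_d$ gives
$$\tfrac13\Theta_d(\kappa)\le e^{d f_d(\kappa)}\le\Theta_d\Big(\frac\kappa{1+\kappa^{1/3}}\Big)+\Theta_d(0)\,e^{-\kappa^{2/3}d/2}.$$
Letting first $d\to\infty$ and then $\kappa\downarrow0$, we obtain, in probability,
$$f_d(\kappa)=\mathcal F(0)-P(\alpha)\kappa+o(\kappa).$$

If $P(\alpha)<\sqrt r$, then for small $\kappa>0$ the function (B2) is larger at $3\kappa$ than at $2\kappa$. Hence $\delta_*\ge2\kappa\sqrt N$ with probability tending to one.

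If $P(\alpha)>\sqrt r$, then for every small $\kappa>0$ it is smaller at $\kappa/2$ than at 0. Hence $\delta_*\le\kappa\sqrt N/2$ with probability tending to one.

Theorem 1(a), applied conditionally on the patterns, gives the two assertions about $m(w)$.

### 3. Small and large redundancy

As $a\to0$, the value $\Lambda(0)=\sqrt{2/\pi}$ gives $\sqrt r\sim\alpha_c\sqrt{2/\pi}$.

The function $\Lambda(t)^2-t_+^2$ is bounded, and tends to 0 at $-\infty$ and to 2 at $+\infty$. As $a\to\infty$, we therefore have $\langle\Lambda(ag)^2\rangle=a^2/2+1+o(1)$ and $\langle\Lambda(ag)\rangle\sim a/\sqrt{2\pi}$. Hence $2-\alpha_c\sim4/a^2$ and $\sqrt r\sim a^2\sqrt{2/\pi}$, which gives (8). ∎

---

[1] W. Senn and S. Fusi, Phys. Rev. E **71**, 061907 (2005).

[2] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994).

[3] C. Baldassi, A. Braunstein, N. Brunel, and R. Zecchina, Proc. Natl. Acad. Sci. USA **104**, 11079 (2007).

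[4] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[5] E. Gardner, J. Phys. A **21**, 257 (1988).

[6] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003); arXiv:math-ph/0112003.

[7] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, Adv. Neural Inf. Process. Syst. **30** (2017); arXiv:1706.02379.

[8] D. Kappel, S. Habenschuss, R. Legenstein, and W. Maass, PLoS Comput. Biol. **11**, e1004485 (2015).

[9] C. Baldassi *et al.*, Phys. Rev. Lett. **120**, 268103 (2018).

[10] S. Li, T. Schramm, and K. Zhou, arXiv:2408.00796.

[11] W. Krauth and M. Mézard, J. Phys. A **20**, L745 (1987).

[12] B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett, Neural Comput. **12**, 1207 (2000).

[13] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[14] M. Zinkevich, in *Proceedings of the 20th International Conference on Machine Learning* (2003), p. 928.

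[15] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, New York, 1986), Chap. 6.

[16] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[17] D. A. Freedman, Ann. Probab. **3**, 100 (1975); for continuous time, G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics* (Wiley, New York, 1986), Appendix B.

[18] L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007), Sec. 5.
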